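# The Worst-Case Strength of Two-Echelon Inequalities for Multiechelon Lot Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Küçükyavuz, and Yaman obtain cutting planes for serial lot sizing with $m$ echelons and intermediate demands by aggregating the chain into two echelons. We ask how much this aggregation loses as the chain grows. For Wagner–Whitin costs and stationary setup costs, we prove that their inequalities leave an integrality gap of at most 6, for every number of echelons, horizon, and demand pattern. A polynomial subfamily suffices, and the proof yields a 6-approximation algorithm. On the same instances, the echelon stock reformulation with all $(\ell,S)$ inequalities has worst-case gap $\Theta(\sqrt m)$. Neither cost assumption can be dropped. Under Wagner–Whitin costs, if each echelon's setup cost varies over time by a factor of at most $\Delta$, the gap is at most $2\Delta+4$ and can be linear in $\Delta$. If all costs are stationary but holding costs may decrease downstream, the gap is $O(\log m)$, and this order is attained.

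*Subject classifications:* lot sizing; multiechelon; valid inequalities; integrality gap; approximation algorithms.

## 1. Introduction

In many supply chains, every stage has customers of its own. A plant sells components as spare parts, and a regional warehouse fills online orders while replenishing stores. Planning models for such chains are usually strengthened with cutting planes derived for one or two stages at a time. In this paper, we study whether such cuts still give a good lower bound when the chain is long.

For the single-echelon problem of Wagner and Whitin (1958), the $(\ell,S)$ inequalities of Barany et al. (1984) describe the convex hull. Pochet and Wolsey (1994) show that a quadratic number of them suffice for nonspeculative costs. Zangwill (1969) solves the serial problem in polynomial time when only the last echelon has demand. The standard way to apply single-echelon results to several echelons is the echelon stock reformulation (Afentakis et al. 1984, Pochet and Wolsey 2006).

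Zhang et al. (2012) study the uncapacitated serial problem with intermediate demands ($m$-ULS). They derive two-echelon inequalities and extend them to $m$ echelons by aggregation. For $m=2$, they place the resulting formulation strictly between the echelon stock and multicommodity formulations. In their uncapacitated experiments, these inequalities leave average gaps below 1%, whereas echelon stock inequalities leave gaps of up to nearly 6%. Zhao and Zhang (2020) prove NP-hardness for general costs when $m$ is part of the input, and they give further inequalities. Akartunalı and Miller (2012) and Cunha and Melo (2021) compare formulations for related problems. These comparisons rest on inclusion and computation, and they do not bound the worst-case gap.

Worst-case guarantees are known in neighboring settings. Roundy (1986) treats constant demand rates. Levi et al. (2006) obtain a factor of 2 for assembly systems with demand for the end product only. Levi et al. (2008) and Gayon et al. (2017) obtain constant factors for two-level distribution systems. For distribution systems with $k$ echelons, which are more general than chains, Stauffer (2018) obtains a factor of $k$ for monotone holding costs and $2k-1$ without monotonicity. The published guarantees we know for time-varying intermediate demands thus grow linearly with the length of the chain.

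We show that, with Wagner–Whitin costs and stationary setup costs, the two-echelon inequalities have a guarantee that does not depend on this length. In §2, we identify a polynomial subfamily of them. In §3, we prove that it has gap at most 6 under these assumptions. In §4, we show that the echelon stock inequalities have worst-case gap $\Theta(\sqrt m)$ on the same class. In §5, we study what happens when the assumptions are relaxed.

### 1.1. Mathematical Model

There are $m\ge2$ echelons and $n$ periods, and $[i,j]=\{i,\dots,j\}$. At echelon $i$ in period $t$, the demand is $d^i_t$, and the setup, unit, and holding costs are $f^i_t$, $c^i_t$, and $h^i_t$. All data are nonnegative. The variables $x^i_t$, $y^i_t$, and $s^i_t$ are the order quantity, the setup indicator, and the ending inventory. We write
$$d^{ij}_{tk}=\sum_{a=i}^j\sum_{u=t}^k d^a_u,\qquad y^i_{tk}=\sum_{u=t}^k y^i_u,\qquad s^{ij}_t=\sum_{a=i}^j s^a_t,$$
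with empty sums equal to zero. The echelon stock is $e^i_t=s^{im}_t$. With $x^{m+1}=0$, the natural formulation is
$$\min\ \sum_{i=1}^m\sum_{t=1}^n\big(f^i_ty^i_t+c^i_tx^i_t+h^i_ts^i_t\big)\tag{1}$$
subject to, for all $i$ and $t$,
$$s^i_{t-1}+x^i_t=d^i_t+x^{i+1}_t+s^i_t,\qquad s^i_0=s^i_n=0,\tag{2}$$
$$0\le x^i_t\le d^{im}_{tn}\,y^i_t,\qquad s^i_t\ge0,\qquad y^i_t\in\{0,1\}.\tag{3}$$

A *plan* is a feasible solution, and $z^*$ is the optimal value. A *fractional point* is a solution of the linear relaxation. The *gap* of a relaxation with value $z$ is $z^*/z$.

A *demand point* is a pair $p=(j_p,t_p)$ with $d_p:=d^{j_p}_{t_p}>0$. A *route* for $p$ is a sequence of order periods $u_1\le\dots\le u_{j_p}\le t_p$. Any choice of routes defines a plan. Because there are no capacities, some optimal plan has this form.

We use two cost assumptions, in which $h^0=0$.

**(WW)** $\eta^i_t:=c^i_t-c^i_{t+1}+h^i_t-h^{i-1}_t\ge0$ for all $i$ and all $t<n$.

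**(S$_\Delta$)** $f^i_t\le\Delta f^i_u$ for all $i,t,u$, where $\Delta\ge1$.

Assumption (WW) is the Wagner–Whitin condition for echelon stocks. It holds, for example, if unit costs do not increase over time and holding costs do not decrease downstream. Assumption (S$_1$) means that setup costs are stationary. Setup costs may differ arbitrarily between echelons.

By (2), $x^i_t=e^i_t-e^i_{t-1}+d^{im}_{tt}$. Hence (1) equals $\sum_{i,t}(f^i_ty^i_t+\eta^i_te^i_t)$ plus a nonnegative constant, and deleting this constant can only increase a gap. When proving upper bounds under (WW), we may therefore replace $h^i_t$ by $\sum_{a\le i}\eta^a_t$ and assume
$$c=0,\qquad 0=h^0_t\le h^1_t\le\dots\le h^m_t.\tag{4}$$

## 2. Valid Inequalities

### 2.1. Echelon Stock and Two-Echelon Inequalities

For $i\in[1,m]$, $l\in[1,n]$, and $S\subseteq[1,l]$, the echelon stock inequality is
$$\sum_{u\in[1,l]\setminus S}x^i_u+\sum_{u\in S}d^{im}_{ul}\,y^i_u\ge d^{im}_{1l}.\tag{5}$$

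Now let $1\le i\le j<j'\le m$, and aggregate $[i,j]$ and $[j+1,j']$ into one echelon each. Let $0\le k\le l\le n$, $T_1\subseteq[1,k]$, $[k+1,l]\subseteq T_2\subseteq[1,l]$, and $T_3\subseteq T_2$. The two-echelon inequality is
$$\sum_{u\in[1,k]\setminus T_1}x^i_u+\sum_{u\in T_1}\phi_uy^i_u+\sum_{u\in T_2\setminus T_3}x^{j+1}_u+\sum_{u\in T_3}\psi_uy^{j+1}_u\ \ge\ d^{ij}_{1k}+d^{j+1,j'}_{1l}.\tag{6}$$
Here $\psi_u=0$ if $u\notin T_2$. Otherwise $\psi_u=d^{j+1,j'}_{uv}$, where $v$ is largest with $[u,v]\subseteq T_2$. In addition, $\phi_u=d^{ij}_{uk}+d^{j+1,j'}_{ul}-\psi_u\ge0$.

We use three results of Zhang et al. (2012). Inequalities (6) are valid (Theorem 2 and §3.1). They include (5) (Proposition 10). They are implied by the linear relaxation of the multicommodity formulation of the aggregated problem (Proposition 7). That relaxation requires the flow to split into one flow per demand point, such that the flow for a demand of size $d$ orders at most $d\,y^a_u$ at echelon $a$ in period $u$.

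Let $z_{ES}$ and $z_{2E}$ be the minimum costs of fractional points satisfying all inequalities (5) and all inequalities (6), respectively.

### 2.2. Block Inequalities

For $1\le i\le j\le m$ and $0\le\tau<k\le n$, consider the *block inequality*
$$s^{ij}_\tau\ \ge\ \sum_{t=\tau+1}^k d^{ij}_{tt}\,\big(1-y^i_{\tau+1,t}\big).\tag{7}$$
This is the inequality of Pochet and Wolsey (1994), written for the block of echelons $[i,j]$. Until echelon $i$ orders again, the demand of the block must be met from stock inside the block.

**Proposition 1.** *The $O(m^2n^2)$ inequalities (7) are two-echelon inequalities, up to equations (2). They can be separated in $O(m^2n)$ time.*

*Proof.* For $j=m$, inequality (7) is (5) with $l=k$ and $S=[\tau+1,k]$. For $j<m$, take $j'=m$, $l=n$, $T_1=[\tau+1,k]$, $T_2=[\tau+1,n]$, and $T_3=\varnothing$ in (6). Then $\phi_u=d^{ij}_{uk}$ for $u\in T_1$. Subtracting the equation $\sum_ux^{j+1}_u=d^{j+1,m}_{1n}$ and substituting $s^{ij}_\tau=\sum_{u\le\tau}(x^i_u-x^{j+1}_u)-d^{ij}_{1\tau}$ gives (7).

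For fixed $i,j,\tau$, the right-hand side of (7) is maximized by the last $k$ with $y^i_{\tau+1,k}\le1$. This $k$ is nondecreasing in $\tau$, so prefix sums give $O(n)$ time per block. □

**Example 1.** For three echelons with unit demands, $s^2_1+2y^2_2+y^2_3\ge2$ is a block inequality. The corresponding echelon stock inequality is $s^2_1+s^3_1+4y^2_2+2y^2_3\ge4$. The latter can be satisfied by stock at echelon 3, which cannot serve the customers of echelon 2.

Let $z_B$ be the minimum cost of a fractional point satisfying all inequalities (7). Then $z_B\le z_{2E}\le z^*$.

## 3. Strength of the Two-Echelon Inequalities

**Theorem 2.** *Assume (WW) and (S$_\Delta$). A plan of cost at most $(2\Delta+4)z_B$ can be found in polynomial time. In particular, under (WW) with stationary setup costs,*
$$z^*\le6z_B\le6z_{2E}.$$

We first round each echelon separately and then synchronize the results. Rounding along cumulative setup values is standard (see Levi et al. 2008). Gayon et al. (2017) and Stauffer (2018) also build plans by recombining single-echelon solutions. The new step is Proposition 4, in which the losses do not accumulate along the chain.

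### 3.1. Calendars

A *calendar* is a tuple $Y=(Y_1,\dots,Y_m)$ of sets of periods. It is *admissible* if $Y_a\cap[1,t_p]\ne\varnothing$ for every demand point $p$ and every $a\le j_p$. An admissible calendar need not contain a route for $p$, because its periods may come in the wrong order.

Echelon $a$ is *idle* in an interval that contains no element of $Y_a$. Let $\nu_a(\tau)$ be the first element of $Y_a$ after $\tau$, or $n+1$ if there is none. Let $B^{ij}_\tau(Y)$ be the total demand of the points $p$ with $j_p\in[i,j]$ and $t_p>\tau$ for which some echelon in $[i,j_p]$ is idle in $[\tau+1,t_p]$.

**Lemma 3.** *Let $(x,y,s)$ be a fractional point satisfying (7) for $j=m$, and let $0<\gamma<1$. Define*
$$Y_a=\{t:\lfloor y^a_{1t}/\gamma\rfloor>\lfloor y^a_{1,t-1}/\gamma\rfloor\}.$$

1. *The calendar $Y$ is admissible, and $|Y_a|\le y^a_{1n}/\gamma$.*
2. *For all $a$ and $\tau$, $(1-\gamma)\,d^{am}_{\tau+1,\nu_a(\tau)-1}\le e^a_\tau$.*
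3. *If the point satisfies all inequalities (7), then $(1-\gamma)B^{ij}_\tau(Y)\le s^{ij}_\tau$ for all $i\le j$ and $\tau$.*

*Proof.* The bound on $|Y_a|$ is immediate. If $\tau<t<\nu_a(\tau)$, then $y^a_{\tau+1,t}<\gamma$. Hence (7) with $k=\nu_a(\tau)-1$ gives
$$(1-\gamma)\,d^{aj}_{\tau+1,\nu_a(\tau)-1}\le s^{aj}_\tau,\tag{8}$$
which also holds trivially when $\nu_a(\tau)=\tau+1$. Taking $j=m$ gives part 2. Taking also $\tau=0$ gives admissibility.

For part 3, let $i=a_1<\dots<a_k$ be the echelons $a\in[i,j]$ with $\nu_a(\tau)>\nu_b(\tau)$ for all $b\in[i,a-1]$. Put $a_{k+1}=j+1$. A point $p$ with $j_p\in[a_r,a_{r+1}-1]$ is counted in $B^{ij}_\tau(Y)$ exactly when $\tau<t_p<\nu_{a_r}(\tau)$. Summing (8) over the disjoint blocks $[a_r,a_{r+1}-1]$ proves the claim. □

### 3.2. Synchronization

Assume (4). For $1\le\tau<t\le n$, define
$$\lambda_i(\tau,t)=\max\{h^a_\tau:\ a\le i,\ a\text{ is idle in }[\tau+1,t]\},\qquad \Lambda_i(t)=\sum_{\tau<t}\lambda_i(\tau,t),$$
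where an empty maximum is zero. Both quantities are nondecreasing in $i$, and $\lambda_i(\tau,t)$ is nonincreasing in $t$.

The *nominal cost* of a demand point is $L_p=\Lambda_{j_p}(t_p)$. It accounts for the waiting that each echelon causes on its own and ignores conflicts between echelons. Because $h^a_\tau=\sum_{i\le a}\eta^i_\tau$,
$$\sum_pd_pL_p=\sum_{i=1}^m\sum_{\tau=1}^{n-1}\eta^i_\tau B^{im}_\tau(Y).\tag{9}$$

**Proposition 4.** *Assume (4), and let $Y$ be admissible. In polynomial time one can construct a calendar $Z$ such that $|Z_i|\le2|Y_i|$ for all $i$, and every demand point $p$ has a route in $Z$ with holding cost at most $4L_p$ per unit.*

*Proof.* Write $h^i(u,t)=\sum_{\tau=u}^{t-1}h^i_\tau$, and let $\mu_a(t)$ be the last element of $Y_a$ in $[1,t]$.

*Reference routes.* Let $g_p$ be the smallest $g\in[1,t_p]$ with $h^{j_p}(g,t_p)\le2L_p$. For $i\le j_p$ and $\tau<t_p$, put
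$$\rho_i(p)=\min\{g_p,\mu_i(t_p),\dots,\mu_{j_p}(t_p)\},\qquad \omega_p(\tau)=\max\{h^a_\tau:\ a\le j_p,\ \rho_a(p)\le\tau\}.$$
Thus $\rho(p)$ is a route, and $\omega_p(\tau)$ is its holding cost in period $\tau$. By (4), $\omega_p(\tau)$ equals $\lambda_{j_p}(\tau,t_p)$ for $\tau<g_p$ and equals $h^{j_p}_\tau$ for $\tau\ge g_p$. Consequently,
$$\omega_p(\tau)\ge\lambda_{j_p}(\tau,t_p),\qquad \sum_{\tau<t_p}\omega_p(\tau)\le3L_p.\tag{10}$$
Moreover,
$$\omega_p(\tau)\ge h^i_\tau\ \text{ if }\tau\ge\rho_i(p),\qquad \omega_p(\tau)=\lambda_i(\tau,t_p)\ \text{ if }\tau<\rho_i(p).\tag{11}$$
The equality holds because, in that case, $\tau<g_p$ and no echelon in $[i,j_p]$ is idle in $[\tau+1,t_p]$.

*The invariant.* We construct $Z_1,Z_2,\dots$ in this order. The cheapest way to bring a unit into echelon $i$ in period $u$ costs $\pi(i,u)$, where $\pi(1,u)=0$ and
$$\pi(i,u)=\min\{\pi(i-1,v)+h^{i-1}(v,u):\ v\in Z_{i-1},\ v\le u\}.$$
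An empty minimum is $+\infty$.

We say that $(i,u)$ *suits* a point $p$ with $j_p\ge i$ if $\rho_i(p)\le u\le t_p$ and
$$\pi(i,u)\le\sum_{\tau<u}\max\{\omega_p(\tau),\lambda_i(\tau,t)\}+\Lambda_i(t)\qquad\text{for all }t\in[u,t_p].\tag{12}$$
A demand point $q$, possibly with $j_q<i$, is an *anchor* of $(i,u)$ if

- (a) $u\le g_q$, and $u\le\mu_a(t_q)$ for all $a\in[i,j_q]$;
- (b) $\pi(i,u)\le2L_q$;
- (c) $\pi(i,u)\le\sum_{\tau<u}\lambda_i(\tau,t)+\Lambda_i(t)$ for all $t\in[u,t_q]$.

We maintain the following invariant: *every $p$ with $j_p\ge i$ is assigned a period $u_i(p)\in Z_i$ such that $(i,u_i(p))$ suits $p$ and has an anchor.* Put $u_0(p)=0$, and suppose that the invariant holds before echelon $i$.

*Step 1: Candidates.* For each $p$ with $j_p\ge i$, let $w_p=\max\{u_{i-1}(p),\rho_i(p)\}$. We claim that $(i,w_p)$ suits $p$ and has an anchor.

If $w_p=u_{i-1}(p)$, then $\pi(i,w_p)\le\pi(i-1,w_p)$. Conditions (12) and (a)–(c) carry over from echelon $i-1$ by monotonicity in $i$.

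Otherwise $w_p=\rho_i(p)>u_{i-1}(p)$. For $i=1$, inequality (12) is trivial. For $i>1$, let $v=u_{i-1}(p)\ge\rho_{i-1}(p)$. By (11),
$$\pi(i,w_p)\le\pi(i-1,v)+\sum_{\tau=v}^{w_p-1}\omega_p(\tau),$$
so (12) follows from the invariant. In this case $p$ itself is an anchor. Condition (a) holds by the definition of $\rho_i(p)$. For $\tau<w_p\le t\le t_p$, (11) gives $\omega_p(\tau)=\lambda_i(\tau,t_p)\le\lambda_i(\tau,t)$, so (12) becomes (c). Taking $t=t_p$ in (c) gives $\pi(i,w_p)\le2\Lambda_i(t_p)\le2L_p$, which is (b).

*Step 2: Two orders for each element of $Y_i$.* Fix $v\in Y_i$, and consider the points $p$ with $j_p\ge i$ and $\mu_i(t_p)=v$. Call such a point *early* if $w_p\le v$ and *late* otherwise.

Assign all early points to their largest candidate $u$. By Step 1, $(i,u)$ has an anchor. Each early $p$ satisfies $w_p\le u\le v\le t_p$, and by (4) and (11),
$$\pi(i,u)\le\pi(i,w_p)+h^{i-1}(w_p,u)\le\pi(i,w_p)+\sum_{\tau=w_p}^{u-1}\omega_p(\tau).$$
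Hence $(i,u)$ suits $p$.

Assign all late points to their smallest candidate $u$, and let $q$ be an anchor of $(i,u)$. Each late $p$ satisfies $\rho_i(p)\le v<u\le t_p$. To verify (12), fix $t\in[u,t_p]$. If $t\le t_q$, then (12) follows from (c). Otherwise,
$$v<u\le g_q\le t_q<t\le t_p.$$
Then $\mu_i(t_q)=v<u$, so (a) forces $j_q<i$. Using (b), the minimality of $g_q$, and (4), we get
$$\pi(i,u)\le2L_q<h^{j_q}(g_q-1,t_q)\le h^i(v,t)\le\Lambda_i(t).$$
The last inequality holds because echelon $i$ is idle in $[v+1,t]$. Thus (12) holds.

Let $Z_i$ consist of the assigned periods. Then $|Z_i|\le2|Y_i|$, and the invariant holds at echelon $i$.

*Step 3: Final cost.* Let $j=j_p$ and $u=u_j(p)$. By (12) with $t=t_p$, together with (10) and (11),
$$\pi(j,u)+h^j(u,t_p)\le\sum_{\tau<t_p}\omega_p(\tau)+L_p\le4L_p.$$
The construction only computes reference routes, maxima, and minima, so it takes polynomial time. □

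*Proof of Theorem 2.* Assume (4). Let $F$ and $H=\sum_{i,\tau}\eta^i_\tau e^i_\tau$ be the setup and holding costs of a point attaining $z_B$. Apply Lemma 3 and then Proposition 4. By (S$_\Delta$) and (9), the resulting plan costs at most
$$\frac{2\Delta}{\gamma}F+\frac4{1-\gamma}H.$$
For $\gamma=\Delta/(\Delta+2)$, both coefficients equal $2\Delta+4$. □

The multicommodity formulation of $m$-ULS implies (6), as one sees by summing commodities within each aggregate. It therefore has the same guarantee.

## 4. Comparison with the Echelon Stock Reformulation

The inequalities (7) with $j=m$ are echelon stock inequalities. We now show that the remaining blocks cannot be omitted, even if all of (5) is imposed.

**Theorem 5.** *Under (WW) and (S$_1$), we have $z^*\le(8\sqrt m+16)\,z_{ES}$. For every $m\ge2$, there is an instance satisfying these assumptions, with stationary costs and demands, for which $z^*\ge(\sqrt m/4)\,z_{ES}$.*

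*Proof. Lower bound.* Let $n=2^{m+1}$, $c=0$, $h^i_t=1$, and $f^i_t=2^i/m$. Let $d^i_t=2^{-i-1}$ for $i<m$ and $d^m_t=2^{-m}$, so that $d^{im}_{tt}=2^{-i}$. Set
$$e^i_t=\min\{1,(n-t)2^{-i}\}\ \ (t\ge1),\qquad y^i_1=1,\qquad y^i_t=2^{-i}\ \ (t\ge2).$$
Then $e^i_t\ge e^{i+1}_t$. Equations (2) give $x^i_1=1+2^{-i}$, $x^i_t=2^{-i}$ for $t\in[2,n-2^i]$, and $x^i_t=0$ afterward. This is a fractional point.

Inequality (5) is immediate if $1\in S$. Otherwise, write it as $\sum_{u\in S}(x^i_u-d^{im}_{ul}y^i_u)\le e^i_l$. Each term is at most $2^{-i}$, and a term is positive only if $l-2^i<u\le\min\{l,n-2^i\}$. There are at most $\min\{2^i,n-l\}$ such terms, so (5) holds. Therefore
$$z_{ES}\le\sum_i\frac{2^i}{m}(1+n2^{-i})+n\le3n.$$

In any plan, echelon $i$ orders in period 1 and carries its own demand between orders. If it orders $K$ times, then by convexity its setup and holding costs total at least
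$$\frac{2^iK}{m}+2^{-i-2}\Big(\frac{n^2}{K}-n\Big)\ge\frac n{\sqrt m}-2^{-i-2}n.$$
Summing over $i$ gives $z^*\ge n(\sqrt m-1/4)\ge3n\sqrt m/4$.

*Upper bound.* Assume (4). Take a point attaining $z_{ES}$, with setup cost $F$ and holding cost $H$. Let $Y$ be the calendar of Lemma 3 for $\gamma=1/2$. Define
$$R_a(\tau)=d^{am}_{\tau+1,\nu_a(\tau)-1},\qquad G_a(\tau)=\max_{b>a}\,d^{bm}_{\nu_a(\tau),\nu_b(\tau)-1},$$
with $G_m=0$. By Lemma 3, $R_a(\tau)\le2e^a_\tau$. Hence also $G_a(\tau)\le\max_{b>a}R_b(\tau)\le2e^a_\tau$.

We refine $Y$, using $r=\lceil2\sqrt m\rceil$. A *cycle* of echelon $a$ is an interval $[v,\nu_a(v)-1]$ with $v\in Y_a$. On a cycle, $G_a$ is nondecreasing, and $R_a$ vanishes in the last period. Let $\sigma$ be the first period of the cycle with $R_a(\sigma)\le2G_a(\sigma)$, and add $\sigma$ to $Y_a$. If $R_a(\sigma)>0$, then for each $k\in[1,r-1]$ also add the first $t$ with $d^{am}_{\sigma+1,t}\ge kR_a(\sigma)/r$.

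Call the resulting calendar $Y'$. It is admissible, and $|Y'_a|\le(r+1)|Y_a|$. Cycles and the functions $\nu,R,G$ continue to refer to $Y$. We claim that
$$B^{im}_\tau(Y')\le4(1+m/r)\,e^i_\tau.\tag{13}$$

Fix $i$ and $\tau$. Say that echelon $a\ge i$ *delays* $p$ if $a\le j_p$, $t_p>\tau$, and $Y'_a\cap[\tau+1,t_p]=\varnothing$. If $\tau$ lies in no cycle of $a$, then $a$ delays nothing, by admissibility of $Y$. Otherwise, let $\sigma_a$ be the period $\sigma$ of the cycle containing $\tau$.

If $\tau\ge\sigma_a$, then by the choice of the added periods, the demand delayed by $a$ is at most
$$R_a(\sigma_a)/r\le2G_a(\tau)/r\le4e^i_\tau/r.$$
These echelons contribute at most $4me^i_\tau/r$ in total.

Let $U$ be the set of echelons $a\ge i$ with $\tau<\sigma_a$, and put $N_0=\tau+1$. For $k=1,2,\dots$, let $b_k$ be the smallest $b\in U$ with $\sigma_b>N_{k-1}$, stopping when there is none. Set
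$$N_k=\nu_{b_k}(\tau),\qquad V_k=d^{b_km}_{N_{k-1},N_k-1}.$$
Since $N_{k-1}<\sigma_{b_k}<N_k$, both $N_k$ and $b_k$ are strictly increasing.

If $b\in U$ delays $p$, then $t_p<\sigma_b$. By the stopping rule, $N_{k-1}\le t_p<N_k$ for some $k$. For this $k$ we have $\sigma_b>N_{k-1}$, so $b_k\le b\le j_p$, and $p$ is counted in $V_k$.

The period $N_{k-1}-1$ lies in $[\tau,\sigma_{b_k}-1]$. Hence, whenever $b_{k+1}$ exists,
$$V_k=R_{b_k}(N_{k-1}-1)>2G_{b_k}(N_{k-1}-1)\ge2G_{b_k}(\tau)\ge2V_{k+1}.$$
The demand delayed by $U$ is therefore at most $2V_1=2R_{b_1}(\tau)\le4e^i_\tau$, and it is zero if $b_1$ does not exist. This proves (13).

Apply Proposition 4 to $Y'$. By (9) and (13), the plan costs at most $4(r+1)F+16(1+m/r)H$. Both coefficients are at most $8\sqrt m+16$. □

## 5. Role of the Cost Assumptions

The lower bounds in this section hold for the full family (6). They use the following lemma. It shows that one large final demand lets a fractional point behave like a different plan in each aggregation.

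**Lemma 6.** *Consider an instance with $c=0$, $h^m=0$, and total demand $N>0$. Let $Y$ be a calendar whose sets have a common element, and let $\bar s^a_\tau\in[0,N]$ for $a<m$ and $\tau\in[1,n-1]$. Suppose that, for all $1\le i\le j<m$, the two-echelon instance obtained by aggregating $[i,j]$ and $[j+1,m]$ has a plan with these properties:*

1. *Its two echelons order only in $Y_i$ and $Y_{j+1}$, respectively.*
2. *Its first-echelon inventory in each period $\tau<n$ is at most $\sum_{a=i}^j\bar s^a_\tau$.*

*If $M$ is added to $d^m_n$, then, as $M\to\infty$,*
$$z_{2E}\le\sum_a\sum_{t\in Y_a}f^a_t+\sum_{a<m}\sum_{\tau<n}h^a_\tau\bar s^a_\tau+o(1).$$

*Proof.* See Appendix A. □

### 5.1. Time-Varying Setup Costs

**Proposition 7.** *For every $\Delta\ge1$, there is a three-echelon instance satisfying (WW) and (S$_\Delta$) with $z^*\ge(\Delta/8)\,z_{2E}$.*

*Proof.* Let $n=5$ and $c=h=0$, and let
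$$Y_1=\{2,5\},\qquad Y_2=\{1,4,5\},\qquad Y_3=\{3,5\}.$$
Set $f^a_t=1$ for $t\in Y_a$ and $f^a_t=\Delta$ otherwise. The only demands are $d^3_4=1$ and $d^3_5=M$. The calendar $Y$ contains no route for $(3,4)$, so $z^*\ge\Delta$.

However, the pairs of echelons $(1,2)$, $(1,3)$, and $(2,3)$ can serve this demand in periods $(2,4)$, $(2,3)$, and $(1,3)$, respectively. Lemma 6 with $\bar s=1$ gives $z_{2E}\le8$ for large $M$. □

### 5.2. Nonmonotone Holding Costs

**Theorem 8.** *Suppose that $f$, $c$, and $h$ are stationary, with no ordering assumed among $h^1,\dots,h^m$. A plan of cost at most $(8\log_2m+9)z_B$ can be found in polynomial time. For $m=2^K$ with $K\ge2$, there is such an instance with $z^*\ge\frac{K-1}{12}\,z_{2E}$.*

*Proof.* See Appendix B. □

## 6. Conclusions

We quantified one step in the hierarchy of formulations of Zhang et al. (2012). Under Wagner–Whitin costs and stationary setup costs, passing from echelon stock inequalities to two-echelon inequalities reduces the worst-case gap from $\Theta(\sqrt m)$ to at most 6. The block inequalities alone give this guarantee. They need no additional variables and can be separated in $O(m^2n)$ time.

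We have not determined the best constant in Theorem 2, and we have not tested the block inequalities computationally. The branch-and-cut algorithm of Zhang et al. (2012) examines only selected aggregations, so separating over all blocks is a natural experiment.

## Appendix A. Proof of Lemma 6

Let $t_0$ be a common element of the sets $Y_a$. Put $s^a=\bar s^a$ for $a<m$, and $x^m_t=mN$ for $t\ne t_0$. Choose $x^m_{t_0}$ so that the orders of echelon $m$ sum to its total demand. Equations (2) then determine $s^m$ and give
$$x^i_t=x^m_t+d^{i,m-1}_{tt}+s^{i,m-1}_t-s^{i,m-1}_{t-1}.$$
For large $M$, it follows that

- $x^i_t\ge N$ for all $i$ and $t$;
- $x^i_t\le2mN$ for all $i$ and all $t\ne t_0$;
- $s^m_\tau\ge N$ for all $\tau\in[1,n-1]$.

Put $y^a_t=1$ for $t\in Y_a$ and $y^a_t=2mN/M$ otherwise. This is a fractional point with the stated cost. It remains to verify (6) for each triple $i\le j<j'$.

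Suppose that $j'=m$. The aggregated flow $(x^i,x^{j+1},s^{ij},s^{j+1,m})$ is componentwise at least the flow of the assumed plan. The difference is a nonnegative flow of value $M$ to the added demand. Each of its orders is at most $M$ times the corresponding setup value: that value is 1 on $Y$, and outside $Y$ the order is at most $2mN$. Together with a path decomposition of the plan, this flow gives a solution of the two-echelon multicommodity relaxation. Hence (6) holds.

Suppose that $j'<m$. Delete from the assumed plan the flow serving echelons beyond $j'$. What remains is a plan for the aggregation of $[i,j]$ and $[j+1,j']$, so it satisfies (6). Its order and setup values are at most those of our point, and the coefficients of (6) are nonnegative. Hence our point satisfies (6). □

## Appendix B. Proof of Theorem 8

**Upper bound.** Stationary unit costs contribute a nonnegative constant, which we drop. Take a point attaining $z_B$, with setup cost $F$ and holding cost $H$, and let $Y$ be the calendar of Lemma 3. We ignore the echelons after the last one with positive demand. The remaining sets $Y_a$ are nonempty by admissibility.

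Let $A=8(1+\log_2m)$. We construct a calendar $Z$ with $|Z_b|\le A|Y_b|$ such that
$$\text{every interval }[i,j]\text{ contains an echelon }a\text{ with }Y_a\subseteq Z_i\cap\dots\cap Z_j.\tag{14}$$

Start with the whole chain as the current range, and let $b^*$ be its middle echelon. For each integer $k\ge0$ with $2^k\le|Y_{b^*}|$, let $J_k$ be the maximal interval of the range that contains $b^*$ and on which $|Y_a|\ge2^k$. On each side of $b^*$, including $b^*$ itself, select the nearest $a\in J_k$ with $|Y_a|<2^{k+1}$, if there is one. Add the selected sets $Y_a$ to $Z_b$ for all $b\in J_k$.

Consider an interval of the range that contains $b^*$ and whose smallest set has size in $[2^k,2^{k+1})$. It lies in $J_k$ and contains a selected echelon, so it satisfies (14). Echelon $b$ receives at most $\sum_{k:\,2^k\le|Y_b|}2^{k+2}\le8|Y_b|$ periods. Recursing on the two sides of $b^*$ completes the construction in at most $1+\log_2m$ levels.

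Now consider a demand point $(j,t)$. For $i\le j$, let $v_i$ be the last period of $Z_i\cap\dots\cap Z_j$ in $[1,t]$. It exists by (14) and admissibility. Put $v_{j+1}=t$, and let $b_i$ be the last minimizer of $h^a$ over $a\in[i,j]$. Both $v_i$ and $b_i$ are nondecreasing in $i$. For $i=1,\dots,j$, move the demand to echelon $b_i$ in period $v_i$. This move uses orders only at echelons in $[i,j]$, so we obtain a route in $Z$.

In a period $\tau\in[v_i,v_{i+1}-1]$, this route pays $\min_{a\in[i,j]}h^a$ per unit. By (14), some echelon of $[i,j]$ is idle in $[\tau+1,t]$ with respect to $Y$. If the payment exceeds a threshold $\theta\ge0$, then $[i,j]$ lies in a maximal interval $[i',j']$ of $\{a:h^a>\theta\}$, and the demand is counted in $B^{i'j'}_\tau(Y)$.

By Lemma 3, the total demand paying more than $\theta$ in period $\tau$ is thus at most $\sum_{a:h^a>\theta}s^a_\tau/(1-\gamma)$. Integrating over $\theta$ and summing over $\tau$ bounds the holding cost by $H/(1-\gamma)$. The setup cost is at most $AF/\gamma$. Taking $\gamma=A/(A+1)$ gives the factor $A+1$.

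**Lower bound.** Let $f=1$, $c=0$, $Q=5m^2K$, and $n=Q^K+2$. The *dyadic intervals* are obtained from $[1,m]$ by repeated halving. Give each dyadic interval $I$ of length $2^v$ a window $W_I=[t_I-Q^v,t_I]$, as follows. Put $t_{[1,m]}=n$. If $I'$ and $I''$ are the upstream and downstream halves of $I$, put
$$t_{I'}=t_I,\qquad t_{I''}=t_I-Q^{v-1}-1.$$
Then $W_{I''}$ ends before $W_{I'}$ begins, and both lie in $[t_I-3Q^{v-1},t_I]\subseteq W_I$.

Let $2^{v(a)}$ be the largest power of 2 dividing $a$, and let $I_a$ be the dyadic interval $[a-2^{v(a)}+1,a]$. Put $h^m=0$ and $h^a=Q^{-(K+1)v(a)}$ for $a<m$. Each even $a<m$ has the single demand
$$\delta_a=\frac{mK}{h^aQ^{v(a)}}\quad\text{in period }t_{I_a}.$$
The only other demand is a large $M$ at $(m,n)$.

We apply Lemma 6 with $Y_a=\{1,t_{\{a\}}\}$. Starting from $\bar s=0$, do the following for each even $a<m$, writing $v=v(a)$.

- Add $\delta_a$ to $\bar s^a_\tau$ for the $3Q^{v-1}$ periods preceding $t_{I_a}$.
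- If $a>2^v$, add $\delta_a$ to $\bar s^{a-2^v}_\tau$ for all $\tau<n$.

Since $v(a-2^v)>v$, the cost of these additions is at most
$$\delta_ah^a\big(3Q^{v-1}+nQ^{-K-1}\big)\le5mK/Q=1/m.$$

Fix $i\le j<m$. Send all demands beyond echelon $j$ through both aggregates in period 1. Order a demand at $a\in[i,j]$ in period $t_{\{i\}}$ if $i\in I_a$, and in period 1 otherwise. In the first case its inventory is covered by $\bar s^a$. In the second case $a-2^{v(a)}\in[i,j]$, and its inventory is covered by $\bar s^{a-2^{v(a)}}$. Thus Lemma 6 applies, and $z_{2E}\le2m+1+o(1)\le3m$ for large $M$.

Finally, take an optimal plan with one route per demand point. Let $a<m$ be even, and write $I=I_a$ and $v=v(a)$. Every echelon of $I$ has holding cost at least $h^a$. If the route for $\delta_a$ enters $I$ before $W_I$ begins, then $z^*\ge\delta_ah^aQ^v=mK$, and we are done.

We may therefore assume that, for every such $a$, the route places all its orders at echelons of $I$ within $W_I$. If its last order in $I'$ precedes $W_{I'}$, then all its orders in $I'$ lie outside $W_{I'}$. Otherwise, all its orders in $I''$ come after $W_{I''}$. In either case there are $2^{v-1}$ setups $(b,u)$ for which $I$ is the smallest dyadic interval with $b\in I$ and $u\in W_I$.

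Different values of $a$ therefore give different setups. For each $v\in[1,K-1]$, there are $2^{K-1-v}$ values $a<m$ with $v(a)=v$. Hence $z^*\ge(K-1)m/4$, which proves the bound. □
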